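# Polynomial-Time Convergence of Dynamic Contours under Subcritical Length Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Storvik's dynamic contour algorithm samples the boundary of a simply connected object by changing a few pixels at a node that travels round the boundary. Changes that would alter the topology are rejected, so one part of a tangled contour can block another.

We prove that this blocking costs at most a polynomial factor under the prior $\exp(-\beta\cdot\text{length})$, for every $\beta>\log\mu$, where $\mu$ is the connective constant of the square lattice. On any connected image with $n$ pixels, the algorithm mixes in $n^{C}$ iterations from every initial contour. The exponent depends on $\beta$ and on the proposal parameters. The same holds for posteriors whose pixel log-likelihood ratios are bounded and nowhere favour the object. For bounded data of both signs we bound only the time needed to reach a pixel that favours the object.

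The method also applies to the planar BFACF algorithm for self-avoiding walks with adjacent endpoints. For its lazy version we obtain stretched-exponential convergence at every subcritical fugacity, and finite integrated autocorrelation times for all observables of polynomial growth.

## 1 Introduction

Storvik [15] proposed to locate a simply connected object by running a Metropolis chain directly on its contour. The attraction of the method is that its limit does not depend on the initial contour. His convergence theorems give no rate, however, and he observed that irregular contours produce many illegal proposals. This leaves open whether the initial contour is forgotten in a feasible time.

The difficulty is present before any data are introduced. A contour may be a spiral or a labyrinth in which almost every pixel is frozen by the topology. Such contours have exponentially small probability, but a bound from every start must deal with each of them. Discarding the roughness of a contour does not help, since it sends exponentially many contours through a single smooth one.

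We show that there is no such bottleneck under the length prior, throughout the range $\beta>\log\mu\approx0.97$. Below this value the contours through a given edge of the plane have infinite total weight. The main step is geometric. Every long contour has a piece of logarithmic length that can be improved from the inside, or else a cap, possibly very long, that can be translated rigidly into the object. The translation keeps the roughness of the cap, and it can be carried out pixel by pixel by a small defect moving along the contour.

Section 2 gives definitions and earlier work. Section 3 states the main results, and Section 4 gives two applications. Section 5 discusses their limits. All proofs are in the appendix.

## 2 Background

A *pixel* is a closed unit square with corners in $\mathbb Z^2$. An *object* is a finite union $A$ of pixels whose boundary $\partial A$ is a simple closed curve. We call $\partial A$ the *contour*, orient it clockwise, and write $|\partial A|$ for its length. Adding or deleting a pixel gives another object exactly when the pixel meets $\partial A$ in a single arc of one, two or three edges. If the arc has $k$ edges, the length changes by $4-2k$.

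Let $c_m$ count the $m$-step self-avoiding walks from the origin, and let $\mu=\lim c_m^{1/m}$. Throughout, $\beta>\log\mu$ is fixed, and a walk $\omega$ has *weight* $e^{-\beta|\omega|}$. For some $\kappa\in(0,\beta]$,

$$c_me^{-\beta m}\le Ce^{-\kappa m}.\tag{1}$$

Here and below, $C$ and $c$ are positive constants that may change from line to line.

We use one deeper fact, due to Ioffe [7] (see also Ioffe and Velenik [8]). The total weight $\Gamma(z)$ of the self-avoiding walks from $0$ to $z$ satisfies

$$\Gamma(z)=e^{-\tau(z)+o(|z|)}\quad\text{as }|z|\to\infty,\qquad\text{where }\tau\text{ is a strictly convex norm.}\tag{2}$$

One-pixel changes are the planar moves of the BFACF algorithm (Berg and Foerster [2], Aragão de Carvalho et al. [1]), whose dynamics are reviewed by Sokal [12]. Sokal and Thomas [13] proved that such contour dynamics have no spectral gap in infinite volume. Thomas [16] studied the gap of a stochastic contour model at low temperature. For the related flip chain on connected partitions, Najt et al. [9] and Frieze and Pegden [5] found planar graphs on which mixing is exponentially slow. We know of no earlier polynomial upper bound for the contour chain that holds throughout $\beta>\log\mu$.

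The closest positive result is that of Ganguly and Gheissari [6], who prove polynomial mixing for the planar Ising model with plus boundary conditions. They also work at a logarithmic scale and use Ornstein–Zernike theory. Monotonicity and censoring allow them to disregard atypical interfaces. Those tools are not available under the constraint of simple connectivity, and our argument treats every contour directly.

## 3 Convergence rates for dynamic contours

### 3.1 Models

Let the image $\Lambda$ be an edge-connected set of $n\ge2$ pixels. On the objects made of pixels of $\Lambda$, consider

$$\pi(A)=\frac{w_g(A)}{Z},\qquad w_g(A)=\exp\Big(-\beta|\partial A|-\sum_{P\subset A}g(P)\Big).\tag{3}$$

For $g=0$ we write $w(A)$. This is the first-derivative prior of [15] for contours that follow pixel sides. Suppose the grey level $z_P$ has density $f_1$ inside the object and $f_2$ outside. Then the posterior is (3) with $g(P)=\log\{f_2(z_P)/f_1(z_P)\}$.

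### 3.2 The algorithm and its rate

A state is a pair $(A,p)$, where the *position node* $p$ is a lattice point of $\partial A$. The target distribution is $\pi^*(A,p)=\pi(A)/|\partial A|$.

The one-pixel proposal $Q_1$ picks one of the two pixels along the edge leaving $p$, each with probability $1/2$, and adds or deletes it. If the result is not an object in $\Lambda$ with $p$ on its contour, the present state is proposed instead. We allow any symmetric proposal matrix $Q$ that keeps $p$ fixed and satisfies $Q\ge qQ_1$ entrywise, for some $q>0$. We also fix a distribution $G$ on $\mathbb Z$ that gives positive mass to two consecutive integers.

**Algorithm 1** (Storvik [15]). From the state $(A,p)$:

1. Draw $(A',p)$ from $Q$.
2. Accept it with probability $\min\{1,\pi^*(A',p)/\pi^*(A,p)\}$.
3. Move the position node $m$ steps along the resulting contour, where $m\sim G$.

The assumptions cover the mixtures of one-, two- and three-pixel proposals in [15]. They also cover both position laws compared there, including the one-sided law on $\{2,3\}$. The chain need not be reversible.

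**Theorem 1.** *Let $\beta>\log\mu$ and $0\le g\le H$. There is a constant $C=C(\beta,q,G)$ such that, for every $\Lambda$, every initial state and every $\delta\in(0,1)$, the law of Algorithm 1 after $s$ iterations is within total variation distance $\delta$ of $\pi^*$ whenever*

$$s\ge n^Ce^{3H}\log(2/\delta).$$

### 3.3 Erosion without congestion

Fix a pixel $P_0$ and one of its edges, the *root edge*. An object is *rooted* if it contains $P_0$ and has the root edge on its contour. Let $\mathcal O_n$ be the set of rooted objects in the plane with at most $n$ pixels. An *erosion* is a sequence of rooted objects, each obtained from the previous one by deleting a pixel.

**Theorem 2.** *Let $\beta>\log\mu$. There is a constant $C=C(\beta)$ with the following property. For every $n\ge2$, one can assign to each $A\in\mathcal O_n$ a random erosion from $A$ to $P_0$ so that, for every $E\in\mathcal O_n$,*

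$$\sum_{A\in\mathcal O_n}w(A)\Pr[\text{the erosion from }A\text{ visits }E]\le n^Cw(E).\tag{4}$$

This is a flow bound in the sense of Sinclair [11]. The flow only deletes pixels, so it is unaffected by the shape of the image, and a term $g\ge0$ can only lower its congestion.

## 4 Applications

Consider first a contour started in the background, far from the object. Local information need not indicate where it should move. It nevertheless leaves the background in polynomial time.

**Corollary 1.** *Let $\beta>\log\mu$. Suppose that $g\le H$ with $H\ge0$, and that $g$ is negative at some pixel. From any initial state, the expected time until the object in Algorithm 1 contains a pixel with $g<0$ is at most $n^Ce^{3H}$, where $C=C(\beta,q,G)$.*

The second application is to the whole plane. The BFACF algorithm acts on self-avoiding walks with fixed endpoints by moving the walk across one pixel. We take the endpoints to be adjacent, so that the walks describe polygons through a fixed edge. We use the lazy version, and need only three properties of its transition matrix $S$:

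- It is reversible for $\pi_B(\omega)\propto|\omega|e^{-\beta|\omega|}$.
- Each legal move from $\omega$ has probability at least $a/|\omega|$, for a fixed $a>0$.
- $S(\omega,\omega)\ge1/2$.

**Theorem 3.** *For this chain and every $\beta>\log\mu$, there are constants $c,C>0$ such that, for all $\omega$ and $s$,*

$$\|S^s(\omega,\cdot)-\pi_B\|_{TV}\le C\exp(\beta|\omega|-s^c).$$

*If $|f(\omega)|\le|\omega|^k$, the stationary autocovariance of $f$ at lag $s$ is at most $C_k\exp(-s^c)$. In particular, length, enclosed area and radius of gyration have finite integrated autocorrelation times.*

By [13], this cannot be strengthened to a spectral gap.

## 5 Summary and discussion

Under a subcritical length prior, the constraint of simple connectivity creates no exponential traps, however tangled the initial contour is. The travelling position node preserves this conclusion.

The exponent obtained is large, depends on $\beta$, and is not a practical run length. We do not treat $\beta\le\log\mu$, the prior based on squared length over area, or BFACF walks with distant endpoints. When $g$ takes both signs, Corollary 1 concerns only first contact with the object, and we make no claim about the time needed to reach equilibrium around it.

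## A Proofs

### A.1 Notation and two lemmas

Put $K=2\beta/\kappa\ge2$ and $\varepsilon=1/(100K)$, and define the scales

$$r=C_0\log n,\qquad L=4Kr,\qquad \rho=\frac{\varepsilon r}{400},\qquad b=\frac{\varepsilon\rho}{100},\qquad \ell=\frac b{2K}.$$

Their ratios depend only on $\beta$. The constant $C_0$ is chosen last, so we may assume that $r$ is large and that $\ell\ge1$.

For $A\in\mathcal O_n$, list the vertices of $\gamma=\partial A$ clockwise as $\gamma_0,\dots,\gamma_{N-1}$, with the root edge running from $\gamma_{N-1}$ to $\gamma_0$. Then $N\le2n+2$. We write $\gamma[i,j]$ for the arc from $\gamma_i$ to $\gamma_j$. The *word* of $A$ lists the directions of the steps of $\gamma[0,N-1]$, and it determines $A$.

A *replacement* exchanges a block of at most $2L$ consecutive letters for another such block. Either block may be empty. We call $E$ an *edit* of $A$ if their words differ by at most three successive replacements. This relation is symmetric. An object has at most $n^C$ edits, and their lengths differ from its own by at most $6L$. Hence

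$$\sum_{A:\ E\text{ is an edit of }A}w(A)\le n^Cw(E).\tag{5}$$

We often use the fact that a simple closed lattice curve in $A$ containing the root edge bounds a rooted object inside $A$.

**Lemma 1.** *If $B\subset A$ are rooted objects, there is an erosion from $A$ to $B$ whose contours have length at most $\max(|\partial A|,|\partial B|)$.*

*Proof.* We use induction on the number of pixels of $A$ outside $B$. It suffices to find one such pixel that can be deleted from $A$, or added to $B$, without lengthening that contour.

If $A\ne B$, some arc $\alpha'$ of $\partial B$ has distinct ends $x,y\in\partial A$ and is otherwise interior to $A$. It cuts $A$ into two objects. The one not containing $B$, say $W$, is bounded by $\alpha'$ and an arc $\alpha$ of $\partial A$. We have $W\cap\partial A=\alpha$ and $W\cap B=\alpha'$. We therefore need a pixel of $W$ that meets $\alpha$, or meets $\alpha'$, in a single arc of two or three edges. This is immediate if $W$ is one pixel, so assume it is not.

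Call a convex corner of $W$ *good* if its pixel meets $\partial W$ in a single arc. If a convex corner is not good, the opposite vertex of its pixel is a reflex corner of $W$, and that reflex corner determines it. There are four more convex corners than reflex corners, so at least four corners are good.

If $\alpha$ or $\alpha'$ is a single edge, discard the convex corners on the pixel of $W$ having that edge. Otherwise discard $x$ and $y$. At most two corners are discarded, and a good corner $z\notin\{x,y\}$ remains.

Both edges at $z$ lie in the same arc, say $\alpha$. The pixel at $z$ meets $\partial W$ in an arc of at most three edges. Its intersection with $\alpha$ could be disconnected only if the third edge were all of $\alpha'$, which we have excluded. The case of $\alpha'$ is symmetric. ∎

Every edge common to $\partial A$ and $\partial B$ lies on each intermediate contour. So if $\partial B$ arises from $\partial A$ by exchanging one arc for another, both of length at most $2L$, then every object in this erosion differs from $A$ by one replacement.

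**Lemma 2.** *For each $\eta>0$ there is $\kappa_\eta>0$ such that the following holds for large $r$. If $|p-q|\le2r$, the self-avoiding walks from $p$ to $q$ that are longer than $L$, or have a vertex at distance at least $\eta r$ from the segment $[p,q]$, have total weight at most $\exp(-\tau(q-p)-\kappa_\eta r)$.*

*Proof.* By (1), walks longer than $L$ have total weight at most $Ce^{-8\beta r}$, while $\tau(q-p)\le\beta|q-p|_1\le3\beta r$.

The other walks visit a point $z$ with $|z-p|\le L$ at distance at least $\eta r$ from $[p,q]$. By strict convexity, $\tau(z-p)+\tau(q-z)-\tau(q-p)$ is positive for $z\notin[p,q]$. By homogeneity and compactness it is at least $c_\eta r$ for the points in question. Split the walk at $z$, apply (2) to both parts, and sum over the $O(r^2)$ choices of $z$. ∎

### A.2 Discs inside a long contour

Call $A$ *long* if $N-1\ge2L$. A *shortcut* is a self-avoiding walk in $A$ from $\gamma_i$ to $\gamma_j$, where $\ell\le j-i\le2L$, that has length at most $(j-i)/K$ and meets $\gamma$ only within $\gamma[i,j]$.

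The next construction is a rooted variant of the $\alpha$-shapes of Edelsbrunner et al. [3].

**Lemma 3.** *Suppose that $A$ is long and has no shortcut. Then there are vertices $p_0,\dots,p_m$, in order along $\gamma[0,N-1]$, with the following properties. Call the segment from $p_{a-1}$ to $p_a$ side $a$, let $d_a$ be its length, and call the part of $\gamma[0,N-1]$ between its ends its arc.*

1. *Each arc has length less than $L$, and at most $b$ if $d_a\le\ell$. If consecutive sides have total length at most $r$, their arcs have total length less than $L$.*
2. *We have $d_a\le2r$. Let $D_a$ be the open disc of radius $r$ with $p_{a-1},p_a$ on its boundary and centre on or to the right of side $a$. Every lattice point of $D_a$ is interior to $A$.*
3. *The directions of the sides, measured clockwise from side 1, have real representatives with $\theta_1=0$ and*
$$\theta_{a+1}-\theta_a\le\frac{d_a+d_{a+1}}r,\qquad \theta_m\ge\pi-\frac{d_1+d_m}r.$$

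*Proof.* Call an open disc *empty* if it contains no vertex of $\gamma$. Take a Delaunay triangulation of these vertices, so that all circumdiscs are empty. The closed disc with an edge of $\gamma$ as diameter contains no other lattice point. Hence all edges of $\gamma$ belong to the triangulation, and the triangles inside $A$ triangulate $A$. Denote the edges of these triangles by $(i,j)$ with $i<j$, and call $j-i$ the *span*.

*Staircases.* A diagonal $(i,j)$ and the arc $\gamma[i,j]$ enclose a closed piece of $A$. This piece contains a lattice path from $\gamma_i$ to $\gamma_j$ of length $|\gamma_j-\gamma_i|_1$, which we call the *staircase*. If the diagonal is parallel to an axis, take the diagonal itself. Otherwise it cuts a chain of pixels. The parts of these pixels on the side of the piece lie in the piece, and we follow their outer boundary. An edge of $\gamma$ is its own staircase.

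*The polygon.* Call an edge a *gate* if its ends lie on the boundary of an empty disc of radius at most $r$. All edges of $\gamma$ are gates, including the root edge $(0,N-1)$. Among gates of span at least $L$, choose $(i,j)$ of least span.

If $j-i<2L$, this gate is a diagonal. Its staircase has length at most $2\sqrt2\,r\le L/K$ and is a shortcut. So $j-i\ge2L$. In the triangle $(i,k,j)$ with $i<k<j$, one of the other two edges has span at least $L$ and is therefore not a gate.

Let $\Pi$ be the union of the triangles reached from this one without crossing a gate. It is a simple polygon with vertices $\gamma_i=p_0,\dots,p_m=\gamma_j$, and all its sides are gates. We call $(i,j)$ side 0. Each triangle of $\Pi$ has an edge that is not a gate, so its circumradius exceeds $r$.

*Property 1.* Sides $1,\dots,m$ have span less than $L$ by minimality. If $d_a\le\ell$ and the span exceeds $b=2K\ell$, the staircase is a shortcut.

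Suppose that consecutive sides of total length at most $r$ have total span at least $L$. Then an initial group of them has total span in $[L,2L)$. The pieces behind different sides meet only at common ends, so the staircases of this group join into a self-avoiding walk. Its length is at most $\sqrt2\,r\le L/K$, so it is a shortcut.

*Property 2.* Consider any side of $\Pi$, with length $d$, midpoint $o$, inward unit normal $\nu$, and adjacent triangle $\Delta\subset\Pi$. Since the side is a gate, $d\le2r$.

The discs through its ends have centres $o+t\nu$. Each vertex of $\gamma$ imposes a linear condition on $t$, so the empty discs form an interval. Its upper end $t_\Delta$ gives the circumdisc of $\Delta$. Put $t_r=\sqrt{r^2-d^2/4}$. The interval meets $[-t_r,t_r]$, and $|t_\Delta|>t_r$. Hence $t_\Delta>t_r$, and the disc $D$ of radius $r$ centred at $x=o+t_r\nu$ is empty. It also follows that the angle of $\Delta$ opposite the side is less than $\arcsin(d/2r)$.

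For an edge $e$ of $\gamma$ with midpoint $o_e$, consider the affine function
$$h_e(z)=|z-x|^2-r^2-|z-o_e|^2+\tfrac14 .$$
It is nonnegative on $e$. It is negative at $x$ and at the lattice points of $D$, and nonpositive at the ends of the side. The open convex set on which all $h_e$ are negative therefore misses $\gamma$, contains the lattice points of $D$, and meets the interior of $\Delta$ near $o$. So this set is interior to $A$.

*Property 3.* Put $\lambda_a=\arcsin(d_a/2r)$, so that $\lambda_a\le\min(d_a/r,\pi/2)$. Consider the fan of triangles of $\Pi$ at the vertex between two sides $a$ and $a'$. The two angles opposite an inner edge of the fan sum to at most $\pi$, by the Delaunay property. The angles opposite its two outer edges are at most $\lambda_a$ and $\lambda_{a'}$. Adding the angles of all triangles in the fan shows that the interior angle of $\Pi$ is at least $\pi-\lambda_a-\lambda_{a'}$.

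The clockwise turn at this vertex is thus at most $\lambda_a+\lambda_{a'}$. Define the $\theta_a$ by adding these turns. All turns sum to $2\pi$, and the two at the ends of side 0 sum to at most $\pi+\lambda_1+\lambda_m$. ∎

**Connectors.** Let $y$ and $z$ be lattice points with $y\in\overline{D_a}$ and $z\in D_a$. They are joined by a lattice path of length $|y-z|_1$ whose vertices, except possibly $y$, lie in $D_a$.

To see this, let $e$ be a unit coordinate step from $y$ towards $z$. The squared distances of $y+e$ and $z-e$ from the centre have sum no greater than those of $y$ and $z$. So one of the two points lies in $D_a$, and induction applies.

We call such a path a *connector*. By property 2, it is interior to $A$ except possibly at $y$.

### A.3 One step of the erosion

We now assign to each long $A$ a possibly random rooted object $B\subsetneq A$, together with an erosion from $A$ to $B$ that consists of edits of $A$. All choices not declared random are made by a fixed rule.

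Call $B$ a *compression* of $A$ if its word is obtained by exchanging one or two disjoint blocks, each of length at least $\ell$, for blocks at least $K$ times shorter.

**Case 1: $A$ has a shortcut.** Substitute the shortcut for $\gamma[i,j]$. The result is a compression, and Lemma 1 supplies the erosion.

In the other two cases Lemma 3 applies.

**Case 2: there is no shortcut, and $d_a>\ell$ for some $a\in\{1,\dots,m\}$.** Write $p=p_{a-1}$ and $q=p_a$. Let $\mathcal S(p,q)$ be the set of self-avoiding walks from $p$ to $q$ of length at most $2L$ whose other vertices lie in $D_a$. Let $Z(p,q)$ be their total weight. Both depend only on $p$ and $q$.

Replace the arc of side $a$ by $\omega\in\mathcal S(p,q)$, chosen with probability $e^{-\beta|\omega|}/Z(p,q)$. This defines $B$, and Lemma 1 supplies the erosion. We need two estimates, the second of which shows that $\mathcal S(p,q)$ is nonempty.

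First, the old arc crosses the perpendicular bisector of $[p,q]$ at distance at least $r-\frac12$ from the centre of $D_a$. It therefore has a vertex at distance at least $d_a^2/(8r)-1\ge\eta r$ from $[p,q]$, where $\eta=(\ell/r)^2/16$. So the old arc is one of the walks in Lemma 2.

Second, for large $r$,
$$Z(p,q)\ge\exp\big(-\tau(q-p)-\kappa_\eta r/2\big).\tag{6}$$

To prove this, fix a small $\delta<\ell/(20r)$. Move $p$ and $q$ a distance $\delta r$ towards the centre of $D_a$, and round to lattice points $p'$ and $q'$. The connectors from $p$ to $p'$ and from $q$ to $q'$ have length at most $2\delta r$, so they are disjoint.

The $\delta r/2$-neighbourhood of $[p',q']$ lies in $D_a$. By (2) and Lemma 2, the self-avoiding walks from $p'$ to $q'$ that stay in this neighbourhood and have length at most $L$ have total weight at least
$$\tfrac12\Gamma(q'-p')\ge\exp(-\tau(q-p)-C\delta r),$$
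where $C$ does not depend on $\delta$.

Given such a walk, follow each connector from its end on $\gamma$ until it first meets the walk, and join the two meeting points along the walk. The result is some $\omega\in\mathcal S(p,q)$. The original walk is recovered by removing at most $2\delta r$ steps from each end of $\omega$, possibly reversing what remains, and attaching a self-avoiding walk at each end. By (1), the walks giving a fixed $\omega$ have total weight at most $Cr^2e^{4\beta\delta r}e^{-\beta|\omega|}$. Taking $\delta$ small proves (6).

**Case 3: there is no shortcut, and $d_1,\dots,d_m\le\ell$.**

*Choice of the cap.* Use orthonormal coordinates $(X,Y)$ in which side $a$ has direction $(\sin\theta_a,\cos\theta_a)$. Its inward normal is then $\nu_a=(\cos\theta_a,-\sin\theta_a)$. By property 3,
$$\theta_{a'}-\theta_a\le\frac2r(d_a+\dots+d_{a'})\qquad(a<a').\tag{7}$$
Moreover each increment of $\theta$ is at most $2\ell/r\le\varepsilon/100$, and $\theta_m>\pi-\varepsilon$.

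Take the first side with $\theta>\pi-\varepsilon$, and the last side before it with $\theta<\varepsilon$. Keep only the sides strictly between these two, and renumber them $1,\dots,m$, with vertices $p_0,\dots,p_m$. Now
$$\varepsilon\le\theta_a\le\pi-\varepsilon\ \text{ for all }a,\qquad \theta_1\le1.01\varepsilon,\qquad\theta_m\ge\pi-1.01\varepsilon .$$

In particular $X(p_a)$ increases with $a$. By (7), the sides with $\pi/4\le\theta_a\le3\pi/4$ have total length at least $\pi r/4-2\ell\ge r/2$. Hence $X(p_m)-X(p_0)\ge r/3\ge100\rho$.

Every vertex of an arc is within distance $b$ of the midpoint $o_a$ of its side. For vertices $\gamma_s,\gamma_{s'}$ between $p_0$ and $p_m$, this gives
$$X(\gamma_{s'})>X(\gamma_s)+2b\ \Longrightarrow\ s'>s,\tag{8}$$
$$|X(\gamma_{s'})-X(\gamma_s)|\le40\rho\ \Longrightarrow\ |s'-s|\le L.\tag{9}$$
For (9), the sides involved have $X$-extent at most $41\rho$. Their total length is then at most $41\rho/\sin\varepsilon\le r$, and property 1 applies.

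*The cap can be translated.* We claim that
$$|u|\le2\rho,\quad u\cdot\nu_a\ge\varepsilon\rho/2,\quad |z-o_a-u|\le2b\quad\Longrightarrow\quad z\in D_a.\tag{10}$$
Indeed, $|z-o_a|\le3\rho$ and $(z-o_a)\cdot\nu_a\ge\varepsilon\rho/4$. The centre of $D_a$ is $o_a+t\nu_a$ with $r/2\le t\le r$. The squared distance from $z$ to the centre is therefore at most $9\rho^2-r\varepsilon\rho/4+r^2$, which is less than $r^2$.

Let $v$ be a lattice vector within distance 1 of $(0,-\rho)$. Apply (10) with $u=(0,-\rho)$. For every vertex $z$ of the arc of side $a$, we get $z+v\in D_a$. Thus the whole arc from $p_0$ to $p_m$, translated by $v$, is interior to $A$.

*The ends can be reattached cheaply.* By (7), every side with $d_1+\dots+d_a\le2\rho$ has $\varepsilon\le\theta_a\le2\varepsilon$. Together these sides rise by more than $\rho$. Let $k$ be the first index with $Y(p_k)-Y(p_0)\ge\rho$. Then $p_k-p_0=(\xi,\zeta)$, where
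$$\rho\le\zeta\le\rho+\ell,\qquad\varepsilon\rho\le\xi\le3\varepsilon\rho .$$
By (10) with $u=(\xi,0)$, we have $p_k+v\in D_1$. Also $|p_k+v-p_0|\le4\varepsilon\rho$. So there is a connector from $p_0$ to $p_k+v$ of length at most $6\varepsilon\rho$.

At the other end, (7) gives $\theta_a\ge\pi-2\varepsilon$ whenever $d_a+\dots+d_m\le2\rho$. The mirror argument yields $k'<m$ with $X(p_m)-X(p_{k'})\le3\varepsilon\rho$, and a connector from $p_m$ to $p_{k'}+v$ of length at most $6\varepsilon\rho$. Comparing $X$-coordinates shows that $k<k'$. Let $\sigma$ be the arc of $\gamma$ from $p_k$ to $p_{k'}$.

*The sweep.* Among the $p_a$, choose points $q_0=p_0,q_1,\dots,q_h,q_{h+1}=p_m$ whose successive $X$-coordinates increase by between $10\rho$ and $25\rho$. Write $q_j=\gamma_{t_j}$.

We already have connectors from $q_0$ and $q_{h+1}$. For $1\le j\le h$ the point $q_j$ lies on $\sigma$, and we take a connector from $q_j$ to $q_j+v$. All these connectors have length at most $2\rho$, so they are pairwise disjoint.

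Stop connector $j$ at its first vertex on $\sigma+v$, say $\gamma_{u_j}+v$. Then $|X(\gamma_{u_j})-X(q_j)|\le3\rho$. By (8), the $u_j$ increase and $u_0<t_1$. Since $\sigma$ lies strictly between $p_0$ and $p_m$, we also have $t_0<u_0$ and $u_{h+1}<t_{h+1}$. By (9), each of
$$|t_j-u_j|,\qquad t_{j+1}-t_j,\qquad u_{j+1}-u_j$$
is at most $L$.

Put $A_0=A$. For $1\le j\le h+1$, let the contour of $A_j$ consist of the root edge and, in order,
$$\gamma[0,t_0],\quad\text{connector }0,\quad\gamma[u_0,u_j]+v,\quad\text{connector }j\text{ reversed},\quad\gamma[t_j,N-1].$$
These pieces meet only at consecutive ends and lie in $A$, so $A_j$ is a rooted object inside $A$.

The word of $A_j$ differs from that of $A$ by two replacements. The first exchanges the steps of $\gamma[t_0,u_0]$ for connector 0. If $u_j\le t_j$, the second exchanges the steps of $\gamma[u_j,t_j]$ for the reversed connector. Otherwise it inserts a copy of the steps of $\gamma[t_j,u_j]$, followed by the reversed connector.

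The contours of $A_j$ and $A_{j+1}$ differ by the exchange of two arcs of length at most $L+4\rho\le2L$. The new arc meets $\partial A_j$ only at its ends. Near $q_{j+1}$ it lies in $A$, which coincides there with $A_j$. Hence $A_{j+1}\subset A_j$. Lemma 1 now gives an erosion from $A$ to $B=A_{h+1}$ in which every object is within three replacements of $A$.

*The result is a compression.* The word of $B$ is obtained by exchanging $\gamma[t_0,u_0]$ and $\gamma[u_{h+1},t_{h+1}]$ for connectors of length at most $6\varepsilon\rho$. The ends of each removed arc are at distance at least $|v|-6\varepsilon\rho\ge\rho/2$. Since $\rho/2\ge\max(\ell,6K\varepsilon\rho)$, the object $B$ is a compression of $A$.

### A.4 Proof of Theorem 2

Let $T(A,B)$ be the probability that the step above takes $A$ to $B$, and put $T(A,\cdot)=0$ if $A$ is not long. We show that
$$\sum_Aw(A)T(A,B)\le\tfrac12w(B)\qquad\text{for every }B\in\mathcal O_n.\tag{11}$$

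In Cases 1 and 3, $A$ is determined by $B$, the positions of the new blocks, and the old blocks. There are at most $Cn^4$ choices of positions. If a new block has length $m'$, the old block is a self-avoiding walk of length $m\ge\max(\ell,Km')$. Then $\beta m'\le\kappa m/2$, so by (1) each block contributes a factor at most
$$\sum_{m\ge\max(\ell,Km')}c_me^{-\beta(m-m')}\le Ce^{-\kappa\ell/2}.$$
These cases contribute at most $Cn^4e^{-\kappa\ell/2}w(B)$ to (11).

In Case 2, $A$ is determined by $B$, the points $p,q\in\partial B$, and the old arc $\alpha$. We have
$$w(A)T(A,B)=w(B)\,e^{-\beta|\alpha|}/Z(p,q).$$
By Lemma 2 and (6), this case contributes at most $Cn^2e^{-\kappa_\eta r/2}w(B)$.

The constants in these two bounds do not depend on $C_0$. A large enough $C_0$ therefore gives (11) for all $n\ge2$.

Starting from $A$, repeat the step until the object is no longer long, and join the erosions. Then erode to $P_0$ by Lemma 1. In this last stage all words have fewer than $2L$ letters, so each object is an edit of the one at which the stage began.

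Give each initial object $A$ the mass $w(A)$. By (11), the total mass that begins a stage at $A'$ is
$$\sum_{j\ge0}(wT^j)(A')\le2w(A').$$
Such a stage visits only edits of $A'$. Inequality (4) now follows from (5). ∎

### A.5 Proofs of Theorem 1 and Corollary 1

*A Poincaré inequality.* For a function $F$ on the objects in $\Lambda$, put
$$\mathcal D(F)=\sum\min\{w_g(E),w_g(E')\}\,\big(F(E)-F(E')\big)^2,$$
where the sum is over pairs of objects that differ by one pixel.

Since $g\ge0$, we have $w_g(A)/w_g(E)\le w(A)/w(E)$ whenever $E\subset A$. So (4) holds for $w_g$ and objects in $\Lambda$. An erosion has at most $n$ steps, and a deletion multiplies $w_g$ by at least $e^{-2\beta}$. The Cauchy–Schwarz inequality along each erosion gives
$$\sum_{A\text{ rooted}}w_g(A)\big(F(A)-F(P_0)\big)^2\le n^C\mathcal D(F).\tag{12}$$

There are $4n$ possible roots, and every object has at least one. Any two pixels $P,P'$ are joined by a sequence of at most $2n$ objects, alternately single pixels and adjacent pairs. Therefore
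$$(F(P)-F(P'))^2\le2ne^{6\beta+2H}\mathcal D(F).$$
Also $Z\le Cn$ by (1). Summing (12) over the roots gives
$$\operatorname{Var}_\pi F\le n^Ce^{2H}\mathcal D(F)/Z.\tag{13}$$

*The Metropolis step.* Let $M$ be the transition matrix of steps 1 and 2 of Algorithm 1, and let $R$ be that of step 3. Both preserve $\pi^*$. As in Fill [4], we bound the norm of $MR$ on the functions of mean zero in $L^2(\pi^*)$. Put
$$\mathcal E(f)=\|f\|^2-\|Mf\|^2=\sum_z\pi^*(z)\operatorname{Var}_{M(z,\cdot)}f .$$
Keeping in each variance only the pairs that contain $z$ gives
$$\mathcal E(f)\ge\sum_{z,z'}\pi^*(z)M(z,z)M(z,z')\big(f(z)-f(z')\big)^2.$$

Suppose $E$ and $E'$ differ by one pixel. Let $p$ be the vertex where their contours separate in the clockwise direction. Then $Q_1$ proposes each of $(E,p)$ and $(E',p)$ from the other with probability $1/2$.

The two contours enter $p$ along the same edge and leave it along perpendicular edges. So $p$ is a corner of one of them. Call that state $z$ and the other $z'$. At $z$, changing the pixel within the corner would remove $p$ from the contour, so $M(z,z)\ge q/2$. Moreover
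$$\pi^*(z)M(z,z')\ge\frac q2\cdot\frac{\min\{w_g(E),w_g(E')\}}{(2n+2)Z}.$$
With (13), this shows that for every function $F$ of the object alone,
$$\operatorname{Var}_\pi F\le n^Ce^{2H}\mathcal E(F).\tag{14}$$

*The position step.* Let $f$ have mean zero, and let $F$ be its average over the position node. On a contour of length $N$, the matrix $R$ is circulant. If $G$ charges $m$ and $m+1$, every eigenvalue $\lambda$ of a nonconstant Fourier mode satisfies
$$1-|\lambda|^2\ge2G(m)G(m+1)\big(1-\cos(2\pi/N)\big)\ge cn^{-2}.$$
Consequently
$$J:=\|f\|^2-\|MRf\|^2\ge cn^{-2}\|f-F\|^2+\mathcal E(Rf).$$

The form $\mathcal E$ is nonnegative and bounded by $\|\cdot\|^2$, and $\|Rf-F\|\le\|f-F\|$. Hence
$$\mathcal E(F)\le2\mathcal E(Rf)+2\|f-F\|^2\le Cn^2J .$$
By (14),
$$\|f\|^2=\|F\|^2+\|f-F\|^2\le n^Ce^{2H}J .$$

Thus $MR$ has norm at most $1-n^{-C}e^{-2H}$ on functions of mean zero. The total variation distance after $s$ iterations from a state $z$ is then at most
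$$\pi^*(z)^{-1/2}\exp(-sn^{-C}e^{-2H}).$$
Since $\log(1/\pi^*(z))\le Cn(1+H)$, Theorem 1 follows. ∎

For Corollary 1, compare the chain with the one for $g^+=\max(g,0)$, using the same proposals and the same acceptance variables. From an object with no negative pixel, the acceptance probabilities agree unless the proposal contains a negative pixel. In that case the probability under $g$ is at least as large. So the hitting time under $g$ is at most that under $g^+$.

Under $g^+$, the target set has stationary probability at least $e^{-4\beta}/Z\ge c/n$. Apply Theorem 1 with $\delta=c/(2n)$. From any state, a run of $n^Ce^{3H}$ iterations ends in the target set with probability at least $c/(2n)$. This proves the corollary. ∎

### A.6 Proof of Theorem 3

Let $\omega_0$ be the one-step walk. Every other walk closes to a rooted contour, with one of the two pixels beside $\omega_0$ as $P_0$. Each step of an erosion is a BFACF move, and both root pixels are one move away from $\omega_0$. Every legal move satisfies $\pi_B(\omega)S(\omega,\omega')\ge ce^{-\beta|\omega|}$.

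Apply the argument for (12) to $\mathcal O_n$ with $g=0$, for each of the two roots. A contour enclosing more than $n$ pixels has length at least $4\sqrt n$. Using (1) for these contours, we get, for $|f|\le1$ and every $n\ge2$,
$$\operatorname{Var}_{\pi_B}f\le\sum_\omega\pi_B(\omega)\big(f(\omega)-f(\omega_0)\big)^2\le n^{C_1}\langle f,(I-S)f\rangle+Ce^{-c\sqrt n}.$$
This is a weak Poincaré inequality in the sense of Röckner and Wang [10].

Put $V_s=\operatorname{Var}_{\pi_B}S^sf$. Laziness and reversibility give $I-S^2\ge I-S$, so
$$V_{s+1}\le V_s-n^{-C_1}\big(V_s-Ce^{-c\sqrt n}\big).$$
Hence $V_s\le\exp(-sn^{-C_1})+Ce^{-c\sqrt n}$. Taking $n$ of order $s^{1/(2C_1)}$ gives $V_s\le C\exp(-s^c)$, uniformly over $|f|\le1$.

The total variation bound follows from
$$|S^sf(\omega)-\pi_B(f)|\le\big(V_s/\pi_B(\omega)\big)^{1/2}.$$

If $|f(\omega)|\le|\omega|^k$, split $f$ according to whether $|\omega|\le s$. The first part is bounded by $s^k$, and by (1) the second has $L^2$ norm at most $C_ke^{-cs}$. The bound on $V_s$ and the Cauchy–Schwarz inequality give the stated covariance bound, which is summable in $s$. ∎
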